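# Necessary and sufficient conditions for asymptotic normality of untrimmed spatial and simplicial depth-weighted L-statistics with power-type weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang, Serfling, and Zhou proved asymptotic normality of L-statistics weighted by spatial or simplicial depth when all observations of low depth are discarded. Here the trimming is removed and the exact conditions on the distribution are found. The weight function is positive and locally Lipschitz on $(0,1]$, is smooth and of order $r^\beta$ near zero, and is differentiable at the depth of almost every point of positive depth. We allow $\beta>0$ for spatial depth, in any separable Hilbert space, and $\beta>1/2$ for simplicial depth. The statistic is then asymptotically normal at rate $\sqrt n$ if and only if its influence function (IF) is square integrable and $P(\|X\|\ge r)=o(r^{-2/(1+2\beta)})$. Replacing $o$ by $O$ characterizes $\sqrt n$-consistency. Convergence of $\int_0^\infty rP(\|X\|\ge r)^{1+2\beta}dr$ is sufficient for both properties. For spatial depth it is also necessary if $\beta<27/2$, or the dimension is at most four, or the distribution is centrally symmetric.

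**Keywords:** depth function; heavy tails; influence function; L-statistic; simplicial depth; spatial depth

**AMS Subject Classification:** Primary 62G20; Secondary 60F05, 62G35

## 1. Introduction

A depth function measures how central a point is in a multivariate distribution. Averaging the observations with weights determined by their depths gives a depth-weighted L-statistic, or DL-statistic (Liu, 1990). Two standard choices are the simplicial depth (Liu, 1990) and the spatial depth (Vardi and Zhang, 2000). The latter is also available in infinite dimensions (Chakraborty and Chaudhuri, 2014).

Limit theorems for smoothly trimmed means were obtained by Dümbgen (1992) for simplicial depth and by Massé (2004) for halfspace depth. Gao (2003) approached the spatial case through V-statistics. Zuo, Cui, and He (2004) gave general sufficient conditions for asymptotic normality and verified them, without trimming, for projection depth. More recently, Cholaquidis *et al.* (2025) treated hard trimming at a fixed positive level for smoothed sample depths.

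Our starting point is Theorem 3.2 of Dang, Serfling, and Zhou (2009), hereafter DSZ. For the spatial and simplicial depths, they obtain asymptotic normality only for weights that vanish near zero. As they point out, this excludes the weights in their own efficiency study.

We remove this restriction and give conditions that are necessary as well as sufficient. The weights considered are regular and behave like $r^\beta$ at zero, with $\beta>1/2$ in the simplicial case. No density is assumed. For example, take the spatial depth and the exponential weight used by DSZ. For every distribution on a separable Hilbert space, the DL-statistic is $\sqrt n$-consistent if and only if it is asymptotically normal at that rate, and this happens if and only if
$$\int_0^\infty r\,P(\|X\|\ge r)^3\,dr<\infty .$$

Necessary and sufficient conditions for univariate L-statistics are due to Mason and Shorack (1992), and are expressed through the quantile function. We know of no earlier result of this kind for these depths in dimension above one. We do not consider discontinuous weights. Nor do we consider the generalized Tukey depth of DSZ, which is bounded away from zero.

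Section 2 gives the required bounds for the two depths. Section 3 states the limit theorems and applies them to standard weights. The proofs are in the Appendix.

## 2. Bounds for the spatial and simplicial depths

The sample space $H$ is a separable real Hilbert space for spatial depth, and $\mathbb R^d$ for simplicial depth. Let $X,X_1,X_2,\dots$ be independent with a law $F$ that is not a point mass, and let $F_n$ be the empirical law. Put
$$G(r)=P(\|X\|\ge r),\qquad D(x)=D(x,F),$$
and let $G_n$ and $D_n$ be the sample versions. We write $E[Y;B]$ for $E(YI_B)$, and inside such expectations $D$ stands for $D(X)$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. *Spatial depth*

Let $S(x)=x/\|x\|$, with $S(0)=0$, and put $u(x)=ES(x-X)$ and $v(x)=S(u(x))$. The spatial depth is $D(x)=1-\|u(x)\|$. Define
$$k(x,z)=1-\langle v(x),S(x-z)\rangle,\qquad \psi(x,z)=k(x,z)-D(x).$$
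Then $0\le k\le2$ and $D(x)=Ek(x,X)$. When $D(x)<1$, the function $\psi(x,\cdot)$ is the IF of $D(x)$ (DSZ, Theorem 2.1).

Points of small spatial depth always have small total probability.

**Lemma 2.1:** *For the spatial depth, every $F$ and every $t\ge0$,*
$$P(D(X)\le t)\le(2+\sqrt2)\,t .$$

### 2.2. *Simplicial depth*

Put $m=d+1$ and let $\Delta[\cdot]$ denote the convex hull. The simplicial depth is $D(x)=P(x\in\Delta[X_1,\dots,X_m])$, and $D_n(x)$ is the corresponding U-statistic. Its IF (DSZ, Theorem 2.5) is
$$\psi(x,z)=m\{P(x\in\Delta[z,X_1,\dots,X_d])-D(x)\}.$$
Lemma 2.1 has no analogue here, since $D(X)$ can vanish with positive probability.

### 2.3. *Properties common to both depths*

For either depth, the definitions give
$$|\psi|\le C,\qquad E\psi(x,X)=0,\qquad E|\psi(x,X)|\le CD(x).\tag{1}$$
Also $D_n(X_i)\ge1/n$, and replacing one observation changes $D_n(x)$ by at most $C/n$.

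**Lemma 2.2:** *Let $0<a<2$ for spatial depth and $0<a<1$ for simplicial depth. Suppose that $G\le q$ on $(0,\infty)$, where $r^aq(r)$ is nondecreasing.*

*(i) $D(x)\le Cq(\|x\|)$ for $x\ne0$.*

*(ii) $E[\|X\|;\ \|X\|\le r,\ D\le t]$ is at most $Crt$ for spatial depth, and at most $Crq(r)$ for simplicial depth.*

*(iii) If $G(r)=o(r^{-a})$, then $D(x)=o(\|x\|^{-a})$ as $\|x\|\to\infty$.*

*The constants depend only on $a$ and, for simplicial depth, on $d$. Parts (i) and (ii) also hold with $F_n,G_n,D_n$ in place of $F,G,D$.*

Part (i) is elementary. Related bounds for extreme spatial quantiles are given by Singha, Kratz, and Vadlamani (2026).

Instead of a uniform approximation of the depth process, we use pointwise bounds that improve as the depth decreases. Let $\hat D(x)$ be the sample depth of $x$ in the sample $x,X_2,\dots,X_n$, and put $\bar\psi(x)=n^{-1}\sum_{j=2}^n\psi(x,X_j)$.

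**Lemma 2.3:** *For either depth, $s\ge2$ and all large $n$, uniformly in $x$,*

*(i) $(E|\hat D(x)-D(x)|^s)^{1/s}\le C_s\{\sqrt{D(x)/n}+1/n\}$;*

*(ii) $E|\hat D(x)-D(x)-\bar\psi(x)|\le C/\{n(1-D(x))\}$ if $D(x)<1$.*

## 3. Application to depth-weighted L-statistics

For a weight function $W:[0,1]\to[0,\infty)$, put $M=EW(D(X))$ and
$$L(F)=\frac{E[XW(D(X))]}{M},\qquad L(F_n)=\frac{\sum_iX_iW(D_n(X_i))}{\sum_iW(D_n(X_i))}.\tag{2}$$
If the last denominator vanishes, $L(F_n)$ may be defined arbitrarily.

### 3.1. *Asymptotics of DL-statistics*

Throughout, **$\beta>0$ for spatial depth and $\beta>1/2$ for simplicial depth**, and
$$p=\frac{2}{1+2\beta}.$$
Thus $p<2$ in the first case and $p<1$ in the second. Extend $W$ as a constant on $[1,\infty)$. We use the following conditions.

(W1) $W(0)=0$, and $W$ is Lipschitz on $[t,1]$ for each $t>0$. On some interval $(0,r_0)$ with $r_0\le1$, $W$ is twice differentiable and $|W^{(j)}(r)|\le Cr^{\beta-j}$ for $j=0,1,2$.

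(W2) $M>0$, and $W$ is differentiable at $D(x)$ for $F$-almost every $x$ with $D(x)>0$.

(W3) $W>0$ on $(0,1]$, and $r^{1-\beta}W'(r)$ has a positive limit as $r\downarrow0$.

For a weight that is $C^1$ on $(0,1]$, the second part of (W2) asks only that $W'(1)=0$ or $P(D(X)=1)=0$. Condition (W3) is used only in proving necessity.

Set $W'=0$ at zero and wherever the derivative does not exist. We define the IF of $L$ by the formula of Zuo, Cui, and Young (2004):
$$\mathrm{IF}(z)=\frac1M\Big\{(z-L(F))W(D(z))+\int(x-L(F))W'(D(x))\psi(x,z)\,dF(x)\Big\}.\tag{3}$$
Under (W1), (W2) and $G(r)=O(r^{-p})$, Lemma 4.1 shows that $L(F)$ exists and that (3) is defined almost everywhere and has mean zero. Gaussian laws below are allowed to be degenerate.

**Theorem 3.1:** *For either depth, assume (W1)–(W3).*

*(i) $\sqrt n\,\|L(F_n)-\theta\|$ is bounded in probability for some $\theta\in H$ if and only if*
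$$G(r)=O(r^{-p})\quad\text{and}\quad E\|\mathrm{IF}(X)\|^2<\infty .$$

*(ii) $\sqrt n\,(L(F_n)-\theta)$ converges in distribution to a Gaussian law for some $\theta\in H$ if and only if*
$$G(r)=o(r^{-p})\quad\text{and}\quad E\|\mathrm{IF}(X)\|^2<\infty .$$

*In both cases $\theta=L(F)$. In case (ii),*
$$\sqrt n\,(L(F_n)-L(F))=\frac1{\sqrt n}\sum_{i=1}^n\mathrm{IF}(X_i)+o_p(1)\ \xrightarrow{d}\ N\big(0,E[\mathrm{IF}(X)\otimes\mathrm{IF}(X)]\big).\tag{4}$$
*The "if" assertions, including (4), do not require (W3).*

The IF is seldom available in closed form, so a criterion involving only $G$ is useful.

**Theorem 3.2:** *For either depth, assume (W1) and (W2). Then $E\|\mathrm{IF}(X)\|^2<\infty$ and (4) holds whenever*
$$\int_0^\infty r\,G(r)^{1+2\beta}\,dr<\infty .\tag{5}$$
*In particular, $E\|X\|^p<\infty$ suffices. If $W$ vanishes near zero, no tail condition is needed.*

The last sentence is the trimmed case. For spatial depth, (5) has a converse.

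**Theorem 3.3:** *For the spatial depth, assume (W1)–(W3). Assume also that $\beta<27/2$, or that $\dim H\le4$, or that $F$ is centrally symmetric. Then the following are equivalent:*

*(a) condition (5) holds;*

*(b) $E[\|X\|^2W(D(X))^2]<\infty$;*

*(c) $\sqrt n\,\|L(F_n)-\theta\|$ is bounded in probability for some $\theta$;*

*(d) the IF exists and is square integrable, and (4) holds.*

Note that:

1. Statement (b) is condition (D2) of DSZ. In the setting of Theorem 3.3, this one of their four conditions (D1)–(D4) is by itself necessary and sufficient.
2. The difficulty in (c)$\Rightarrow$(a) is that the two vector terms in (3) might cancel. Lemma 4.4, an inequality for triangles, rules this out and is the source of the number $27/2$.
3. We have not determined whether (c) implies (a) for asymmetric $F$ when both $\beta\ge27/2$ and $\dim H\ge5$. Theorem 3.1 does cover that case.

### 3.2. *Standard weights, and sharpness for simplicial depth*

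DSZ discuss three weights, due respectively to Zuo, Cui, and He (2004), Maronna and Yohai (1995), and Gervini (2002). With $0<b<1$ and $K>0$, they are
$$W_e(r)=\frac{e^{-K(1-r/b)_+^2}-e^{-K}}{1-e^{-K}},\qquad W_h(r)=\min\Big(1,\frac{r^2}{b^2}\Big),\qquad W_g(r)\propto\exp\Big\{-\frac12\Big(\frac{1/r-1}{1/b-1}\Big)^4\Big\}.$$
None of them trims. Suppose that $M>0$, which for spatial depth follows from Lemma 2.1. Then (W2) always holds for $W_e$ and $W_g$, and it holds for $W_h$ if $P(D(X)=b)=0$. Under (W2) we obtain Table 1.

*Table 1. Conditions for (4), for either depth.*

| Weight | $\beta$ | Sufficient condition | Multivariate $t_\nu$ law |
|---|---|---|---|
| $W_e$ | 1 | $\int rG(r)^3dr<\infty$ | (4) holds if and only if $\nu>2/3$ |
| $W_h$ | 2 | $\int rG(r)^5dr<\infty$ | (4) holds if and only if $\nu>2/5$ |
| $W_g$ | any, in (W1) | a finite moment of some positive order | (4) holds for all $\nu>0$ |

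For spatial depth, the conditions in the first two rows are also necessary. All three weights give asymptotic normality at the multivariate Cauchy law.

Two planar examples with $W(r)=r^\beta$ explain the form of the results for simplicial depth.

*The restriction $\beta>1/2$ cannot be relaxed.* Let $F$ put mass $1/2$ at a point $x_0$ with $0<\|x_0\|<1$, and spread the rest uniformly on the unit circle. Observations on the circle are extreme points of the convex hull of the support. Almost surely they have depth $0$ and sample depth $3/n$. Hence $L(F)=x_0$ and $\mathrm{IF}=0$, whereas
$$n^\beta(L(F_n)-x_0)\to-3^\beta x_0/D(x_0)^\beta\ne0\quad\text{a.s.}$$
So (4) fails for $\beta\le1/2$, although $F$ has compact support.

*Theorem 3.3 does not extend to simplicial depth.* Let $\beta>1/2$ and $x_0=(0,1)$, and replace the uniform law by a nonatomic law on the parabola $\{(t,t^2)\}$. Again $\mathrm{IF}=0$, so only the tail conditions remain in Theorem 3.1. Thus (4) can hold without (5). If $G(r)\sim r^{-p}$, the statistic is $\sqrt n$-consistent but has no Gaussian limit at that rate.

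## 4. Appendix: Proofs

**Proof of Lemma 2.1.** Let $B=\{x:D(x)\le t\}$ and suppose that $F(B)>0$. Let $Y,Y'$ be independent with law $F(\cdot\mid B)$. Since $S$ is odd and $\|v\|\le1$,
$$E\langle v(Y),S(Y-Y')\rangle=\tfrac12E\langle v(Y)-v(Y'),S(Y-Y')\rangle\le\tfrac12\big(E\|v(Y)-v(Y')\|^2\big)^{1/2}\le\tfrac1{\sqrt2}.$$
Since $k\ge0$, we get $t\ge ED(Y)\ge F(B)\,Ek(Y,Y')\ge F(B)(1-1/\sqrt2)$. □

**Proof of Lemma 2.2.** For $x\ne0$ put $k_0(x,z)=1-\langle S(x),S(x-z)\rangle$. This equals $\frac12\|S(x-z)-S(x)\|^2$ if $z\ne x$, and equals $1$ if $z=x$. The inequality $\|S(y)-S(x)\|\le2\|y-x\|/\|x\|$ gives
$$\|S(x-z)-S(x)\|\le2\min\Big(1,\frac{\|z\|}{\|x\|}\Big),\qquad 0\le k_0(x,z)\le2\min\Big(1,\frac{\|z\|^2}{\|x\|^2}\Big).\tag{6}$$
The spatial depth is at most $Ek_0(x,X)$. The simplicial depth is at most $mG(\|x\|)$, because a simplex containing $x$ has a vertex of norm at least $\|x\|$. So in both cases, with $r=\|x\|$,
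$$D(x)\le CE\min(1,\|X\|^2/r^2)=2Cr^{-2}\int_0^rsG(s)\,ds.\tag{7}$$
This gives (iii). It also gives (i), since $G(s)\le(r/s)^aq(r)$ for $s\le r$.

For spatial depth, (ii) follows from Lemma 2.1. For simplicial depth, the expectation in (ii) is at most $\int_0^rG(s)\,ds\le rq(r)/(1-a)$. The same arguments apply to the sample versions. □

**Proof of Lemma 2.3.** Write $D=D(x)$. Consider a mean of $N$ i.i.d. variables in $[0,2]$ with expectation $D$. By Rosenthal's inequality, it is within $C_s(\sqrt{D/N}+1/N)$ of $D$ in $L^s$.

For spatial depth, put $\bar S=n^{-1}\sum_{j\ge2}S(x-X_j)$, so that $\hat D=1-\|\bar S\|$. We have $E\|\bar S-u\|^2\le C/n$. The bounded differences inequality then gives $E\|\bar S-u\|^s\le C_sn^{-s/2}$ for every $s\ge2$. This proves (i) when $D>1/2$. If $u\ne0$, then
$$\hat D-D-\bar\psi=\frac{1-D}n-\big(\|\bar S\|-\langle v,\bar S\rangle\big),\qquad0\le\|\bar S\|-\langle v,\bar S\rangle\le\frac{\|\bar S-u\|^2}{2\|u\|}.$$
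This proves (ii). Together with Rosenthal's bound for the variables $k(x,X_j)$, it proves (i) when $D\le1/2$.

For simplicial depth, $\hat D=m/n+(1-m/n)U$, where $U$ is the depth of $x$ in the sample $X_2,\dots,X_n$. The U-statistic $U$ is an average of means of $\lfloor(n-1)/m\rfloor$ independent Bernoulli$(D)$ variables (Hoeffding, 1963). This gives (i). A U-statistic with kernel bounded by one differs from its projection by at most $C_m/n$ in $L^2$ (Serfling, 1980, Section 5.3). This gives (ii). □

Both depths are translation invariant, and so are the tail conditions in Section 3. We may therefore choose the origin freely. Put
$$T_n=\sum_{i=1}^nX_iW(D_n(X_i)),\qquad h(x,z)=xW'(D(x))\psi(x,z),$$
$$\phi(z)=zW(D(z))+\int h(x,z)\,dF(x).$$
If $L(F)=0$, then $\phi=M\cdot\mathrm{IF}$. By (W1), $W(r)\le Cr^\beta$ and $|W'(r)|\le Cr^{\beta-1}$ on all of $(0,1]$. Under (W3) we also have $W(r)\ge cr^\beta$ there. We often use $1/p=\beta+1/2$, and we write
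$$A=\limsup_{r\to\infty}r^pG(r).$$

**Lemma 4.1:** *Assume (W1), (W2) and $A<\infty$. Then $E[\|X\|D^\beta]<\infty$, and $\phi$ is integrable with $E\phi(X)=E[XW(D)]$. Moreover, $T_n-\sum_i\phi(X_i)$ is $O_p(\sqrt n)$, and it is $o_p(\sqrt n)$ if $A=0$.*

**Proof.** Fix $K>0$ such that, for all small $t$, $D(x)>t$ implies $\|x\|\le Kt^{-1/p}$. By Lemma 2.2, every large $K$ has this property, and every $K>0$ has it if $A=0$. Put $\kappa=K$ for spatial depth and $\kappa=K^{1-p}$ for simplicial depth. The constants $C$ below do not depend on $K$.

Lemma 2.2(ii), with $q(r)=Cr^{-p}$, gives
$$E[\|X\|;\ \|X\|\le Kt^{-1/p},\ D\le2t]\le C\kappa t^{1/2-\beta}.$$
For small $t$, this also bounds $E[\|X\|;\ t<D\le2t]$. Taking $t=1/n$, and then summing over $t=2^j/n$, we find for large $n$ that
$$\begin{aligned}
E[\|X\|;\ \|X\|\le Kn^{1/p},\ D\le1/n]&\le C\kappa n^{\beta-1/2},\\
E[\|X\|D^\beta;\ D\le1/n]&\le C\kappa n^{-1/2},\\
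E[\|X\|D^{\beta-1};\ D>1/n]&\le C\kappa n^{1/2},\\
E[\|X\|^2D^{2\beta-1};\ D>1/n]&\le CK\kappa n .
\end{aligned}\tag{8}$$
The third line also uses boundedness of the set $\{D>t\}$ for fixed $t>0$. The fourth follows from the third, because $\|x\|D(x)^\beta\le K\sqrt n$ on $\{D>1/n\}$ for large $n$. The assertions about integrability follow from the second line, (1) and Fubini's theorem.

Let $D_i=D(X_i)$ and $J_i=I_{(D_i>1/n)}$, and put $\bar\psi_i=n^{-1}\sum_{j\ne i}\psi(X_i,X_j)$. Let $h_n(x,z)=h(x,z)I_{(D(x)>1/n)}$ and $\bar h_n(z)=\int h_n(x,z)\,dF(x)$. Then
$$T_n-\sum_i\phi(X_i)=\mathcal R_1+\mathcal R_2+\mathcal R_3-\mathcal R_4,$$
where
$$\begin{aligned}
\mathcal R_1&=\sum_i(1-J_i)X_i\{W(D_n(X_i))-W(D_i)\},\\
\mathcal R_2&=\sum_iJ_iX_i\{W(D_n(X_i))-W(D_i)-W'(D_i)\bar\psi_i\},\\
\mathcal R_3&=\frac1n\sum_{i\ne j}\{h_n(X_i,X_j)-\bar h_n(X_j)\}-\frac1n\sum_j\bar h_n(X_j),\\
\mathcal R_4&=\sum_j\int_{\{D\le1/n\}}h(x,X_j)\,dF(x).
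\end{aligned}$$

*The term $\mathcal R_1$.* Let $\Omega_n=\{\max_i\|X_i\|\le Kn^{1/p}\}$, so that $\limsup P(\Omega_n^c)\le AK^{-p}$. If $D(x)\le1/n$, Lemma 2.3(i) gives $EW(\hat D(x))\le Cn^{-\beta}$. Conditioning on $X_i$ and using (8), we get $E[\|\mathcal R_1\|;\Omega_n]\le C\kappa\sqrt n$.

*The term $\mathcal R_2$.* Let $s=\max(2,\beta)$. For $0<t\le r_0/2$ and $y\in[0,1]$,
$$|W(y)-W(t)-W'(t)(y-t)|\le Ct^\beta\{|y/t-1|^2+|y/t-1|^s\}.$$
This is Taylor's theorem when $|y-t|\le t/2$. Otherwise it follows by bounding the three terms separately. Put
$$e_n(x)=E|W(\hat D(x))-W(D(x))-W'(D(x))\bar\psi(x)|.$$
Lemma 2.3 now gives $e_n(x)\le CD(x)^{\beta-1}/n$ when $1/n<D(x)\le r_0/2$.

On the bounded set $\{D>r_0/2\}$, we have $|W(y)-W(D(x))|\le C|y-D(x)|$ for all $y$. Hence $\sqrt n\,e_n(x)$ is uniformly bounded there. It tends to zero for almost every such $x$, by (W2) and Lemma 2.3. Part (ii) of that lemma is not needed when $D(x)=1$, since then $W'(D(x))=0$. Dominated convergence and (8) give $E\|\mathcal R_2\|\le C\kappa\sqrt n+o(\sqrt n)$.

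*The terms $\mathcal R_3$ and $\mathcal R_4$.* The kernel $h_n(x,z)-\bar h_n(z)$ has mean zero in each argument. So summands with different index sets $\{i,j\}$ are orthogonal. By (1) and (8),
$$E\|\mathcal R_3\|^2\le CE\|h_n(X_1,X_2)\|^2\le CK\kappa n,\qquad E\|\mathcal R_4\|\le C\kappa\sqrt n.$$

Altogether, for $t>0$,
$$\limsup_nP\Big(\Big\|T_n-\sum_i\phi(X_i)\Big\|>t\sqrt n\Big)\le AK^{-p}+C(\kappa+\sqrt{K\kappa})/t .$$
Letting $t\to\infty$ and then $K\to\infty$ gives the $O_p$ statement. If $A=0$, fix $t$ and let $K\downarrow0$. □

The next lemma shows that the effect of one extreme observation cannot be offset by the changes it causes in the other weights.

**Lemma 4.2:** *Assume (W1), (W3) and $0<A\le\infty$. There are $c_0,\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$ and $0<t<c_0(A/\lambda)^{1/p}$,*
$$\limsup_nP(\|T_n\|\ge t\sqrt n)\ge\lambda/6 .$$

**Proof.** There are a constant $B$ and a sequence $R\to\infty$ such that $R^pG(R)\to A$ and $r^pG(r)\le BR^pG(R)$ for all $r\le R$. This is clear if $A<\infty$. If $A=\infty$, take maximizers of the upper semicontinuous function $r^pG(r)$ on the intervals $[0,N]$.

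Fix $\lambda\in(0,1)$, and put $n=\lceil\lambda/G(R)\rceil$ and $\rho=\lambda^{1/p}R$. Along the sequence,
$$Rn^{-\beta}/\sqrt n\to(A/\lambda)^{1/p}.\tag{9}$$
Take independent $Y_1,\dots,Y_n$ from $F$ conditioned on $\|X\|<R$, and an independent $Z$ from $F$ conditioned on $\|X\|\ge R$. Let $T'$ be the value of $T_n$ on $(Y_1,\dots,Y_n)$, and $T''$ its value on $(Y_1,\dots,Y_{n-1},Z)$. Constants below do not depend on $\lambda$.

For large $R$ and all $r>0$, we have $P(\|Y_1\|\ge r)\le2Bn^{-1}(\rho/r)^p$. By Daniels (1945), the uniform empirical distribution function stays below the line $2t$ with probability $1/2$. Hence, on an event of probability at least $1/2$, the empirical tail function of the $Y_i$ is bounded by $q(r)=4Bn^{-1}(\rho/r)^p$.

On that event, apply Lemma 2.2 to the sample $(Y_i)$, and let $d_i\ge1/n$ be its sample depths. By part (i), $d_i\ge s$ implies $\|Y_i\|\le C\rho(ns)^{-1/p}$. By part (ii),
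$$\frac1n\sum_i\|Y_i\|I_{(s\le d_i<2s)}\le Cs\rho(ns)^{-1/p}.$$
Multiply by $s^{\beta-1}$ and sum over $s=2^j/n$, $j\ge0$, to get
$$\frac1n\sum_i\|Y_i\|d_i^{\beta-1}\le C\rho n^{-\beta}.$$

For $i<n$, replacing $Y_n$ by $Z$ changes $d_i$ by at most $C/n$ and leaves it at least $1/n$. So $W(d_i)$ changes by at most $Cd_i^{\beta-1}/n$. The weight of $Z$ is at least $cn^{-\beta}$. Therefore, on the same event,
$$\|T''-T'\|\ge(c-C\lambda^{1/p})Rn^{-\beta}-C\|Y_n\|.$$
Here $\|Y_n\|=O_p(1)$, while $Rn^{-\beta}\to\infty$. So for some $c_0>0$ and all small $\lambda$,
$$P(\|T'\|\ge c_0Rn^{-\beta})+P(\|T''\|\ge c_0Rn^{-\beta})\ge\tfrac12-o(1).$$

The laws of $T'$ and $T''$ are the conditional laws of $T_n$ given that exactly zero, or exactly one, of the observations has norm at least $R$. The probabilities of these two events tend to $e^{-\lambda}$ and $\lambda e^{-\lambda}$. Both limits are at least $\lambda/e$, and (9) completes the proof. □

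**Proof of Theorem 3.1.** We have $L(F_n)=T_n/(nM_n)$, where $M_n=n^{-1}\sum_iW(D_n(X_i))$. Clearly $M_n\le\sup W$. Also $M_n\to M$ in probability, by Lemma 2.3(i) and uniform continuity of $W$.

For sufficiency, move the origin to $L(F)$. Then apply Lemma 4.1 and the central limit theorem for square integrable i.i.d. vectors in $H$.

For necessity in (i), move the origin to $\theta$. Then $T_n=O_p(\sqrt n)$, so $A<\infty$ by Lemma 4.2. Lemma 4.1 gives $\sum_i\phi(X_i)=O_p(\sqrt n)$. By the law of large numbers $E\phi(X)=0$, that is, $L(F)=\theta$.

For real i.i.d. variables, boundedness in probability of $n^{-1/2}\sum_i\xi_i$ implies $E\xi_1^2<\infty$ (Ledoux and Talagrand, 1991, Section 10.1). We recall the standard extension to $H$. Choose $K$ with $P(\|\sum_i\phi(X_i)\|>K\sqrt n)\le1/20$ for all $n$. For a finite rank orthogonal projection $\Pi$, the sums $n^{-1/2}\sum_i\Pi\phi(X_i)$ have a centered Gaussian limit $N$, and $P(\|N\|>K)\le1/20$. Since $E\|N\|^4\le3(E\|N\|^2)^2$, the Paley–Zygmund inequality gives
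$$E\|\Pi\phi(X)\|^2=E\|N\|^2\le2K^2.$$
Letting $\Pi$ increase to the identity proves (i).

For necessity in (ii), it remains to exclude $0<A<\infty$. In that case, Lemma 4.2 and the portmanteau theorem show that the limit $\zeta$ satisfies $P(\|\zeta\|\ge t)\ge ct^{-p}$ for large $t$. Since $p<2$, we get $E\|\zeta\|^2=\infty$, so $\zeta$ is not Gaussian. □

The remaining proofs use a regular majorant of $G$. The construction is the frequency envelope device used by Tao (2001). Fix $\varepsilon\in(0,p)$ so small that $\beta(p+\varepsilon)<1$, and that $p+2\varepsilon<2$ for spatial depth or $p+2\varepsilon<1$ for simplicial depth.

**Lemma 4.3:** *Suppose that $A<\infty$, and put*
$$q(r)=r^{-p}\sup_{s>0}\ s^pG(s)\min(r/s,s/r)^\varepsilon .$$
*Then $q$ is positive and continuous, and $G(r)\le q(r)\le Cr^{-p}$. The function $r^{p-\varepsilon}q(r)$ is nonincreasing and $r^{p+\varepsilon}q(r)$ is nondecreasing. Uniformly in $0\le\delta\le\varepsilon$,*
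$$\mathcal I_\delta:=\int_0^\infty r^{1-\delta}q(r)^{1+2\beta}dr\le C\int_0^\infty r^{1-\delta}G(r)^{1+2\beta}dr,\tag{10}$$
*and both sides are finite if $\delta>0$.*

**Proof.** Only (10) is not immediate. Put $f(r)=r^2G(r)^{2/p}$. Since $G$ is monotone, $f(s)\le C\int_{s/2}^sf(y)\,dy/y$. Hence
$$r^2q(r)^{2/p}\le C\int_0^\infty f(y)\min(r/y,y/r)^{2\varepsilon/p}\,\frac{dy}y .$$
Integrate against $r^{-1-\delta}dr$ and use $\delta\le\varepsilon<2\varepsilon/p$. □

Write $q_l=q(2^l)$ and $\mathcal A_l=\{x:2^l\le\|x\|<2^{l+1}\}$ for $l\ge0$. Lemmas 2.2 and 4.3 give
$$F(\mathcal A_l)\le q_l,\qquad D\le Cq_l\ \text{ on }\mathcal A_l,\qquad\sum_{l\ge0}2^{l(2-\delta)}q_l^{1+2\beta}\le C\mathcal I_\delta.\tag{11}$$

**Proof of Theorem 3.2.** Since $G$ is monotone, (5) implies $A=0$. By (10), $\mathcal I_0<\infty$. Move the origin to $L(F)$. By Theorem 3.1, it suffices to show that $\phi\in L^2(F)$. For the first term of $\phi$, (11) gives
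$$E[\|X\|^2D^{2\beta}]\le1+C\mathcal I_0.\tag{12}$$
This bound holds for any choice of origin.

For the second term, let $Q$ be the inverse function of $q$. For $\lambda\ge1$,
$$Q(\lambda t)\le\lambda^{-1/(p+\varepsilon)}Q(t),\qquad Q(t/\lambda)\le\lambda^{1/(p-\varepsilon)}Q(t).$$
By Lemma 2.2, $D(x)>t$ implies $\|x\|\le CQ(t)$, and $E[\|X\|;\ t<D\le2t]\le CtQ(t)$. Since $\beta<1/(p+\varepsilon)$,
$$J(t):=E[\|X\|D^{\beta-1};\ D>t]\le C\sum_{j\ge0}(2^jt)^\beta Q(2^jt)\le Ct^\beta Q(t).$$
By (1),
$$E|\psi(x,X)\psi(y,X)|\le C\min(D(x),D(y))=C\int_0^1I_{(D(x)>t)}I_{(D(y)>t)}\,dt.$$
Therefore
$$E\Big\|\int h(x,X)\,dF(x)\Big\|^2\le C\int_0^1J(t)^2dt\le C\int_0^\infty t^{2\beta}Q(t)^2dt=\frac{2C}{1+2\beta}\,\mathcal I_0<\infty .$$

If $E\|X\|^p<\infty$, then $r^pG(r)$ is bounded and integrable against $dr/r$. So is its power $2/p>1$, and this is (5).

Finally, suppose that $W$ vanishes near zero. By (7), applied to $F$ and $F_n$, there is a fixed ball outside which $W(D)$ and $W'(D)$ vanish, and outside which $W(D_n)$ vanishes with probability tending to one. So the vector factors in $T_n$ and $\phi$ may be set to zero outside this ball, and $\phi$ is bounded. With these bounded factors, the four estimates (8) hold trivially for $\beta=1$, any $K=\kappa>0$ and large $n$. The event $\Omega_n$ is then unnecessary, and the rest of the proof of Lemma 4.1 gives (4). □

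For the last theorem we need an inequality for the kernel $k_0$ of (6).

**Lemma 4.4:** *Let $\omega>0$ be nonincreasing on $(0,\infty)$, with $r^2\omega(r)$ nondecreasing. For $x,z\ne0$, write $\omega_x=\omega(\|x\|)$ and $\chi=\langle S(x),S(z)\rangle$, and put*
$$\Lambda(x,z)=\chi\{\omega_zk_0(x,z)+\omega_xk_0(z,x)\}.$$
*Then*
$$\Lambda(x,z)\ge\chi\min(\omega_x,\omega_z)-\tfrac4{27}\sqrt{\omega_x\omega_zk_0(x,z)k_0(z,x)},\tag{13}$$
$$\Lambda(x,z)\ge\{\chi+\tfrac12(\chi^2-\tfrac14)\}\min(\omega_x,\omega_z).\tag{14}$$

**Proof.** If $x=z$, then $\Lambda=2\omega_x$ and both bounds hold. Otherwise assume by symmetry that $\rho=\|z\|/\|x\|\ge1$. Put $\lambda=\sqrt{\omega_x/\omega_z}$, so that $1\le\lambda\le\rho$.

Consider the possibly degenerate triangle with vertices $x,z,0$, and let $\alpha_1,\alpha_2,\vartheta$ be its angles at these vertices. Then $\alpha_1\ge\alpha_2$ and $\chi=\cos\vartheta$. Put
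$$a=\sqrt2\sin(\alpha_1/2),\qquad b=\sqrt2\sin(\alpha_2/2),\qquad\sigma=\sin(\vartheta/2).$$
Thus $k_0(x,z)=a^2$ and $k_0(z,x)=b^2$. We use three facts.

- The classical identity $\cos\alpha_1+\cos\alpha_2+\cos\vartheta=1+2\sigma ab$ gives $a^2+b^2=1+\chi-2\sigma ab$.
- We have $ab=\cos\{(\alpha_1-\alpha_2)/2\}-\sigma\le1-\sigma$.
- The law of sines, $\rho\sin\alpha_2=\sin\alpha_1$, gives $\rho b\le a$. Since $\alpha_2\le\pi/2$, it also gives $\cos\alpha_2\ge s:=\sqrt{1-\rho^{-2}}$. Hence $(\rho^2-1)b^2\le s^2/(1+s)\le1/2$.

By the first fact,
$$\Lambda/\omega_z=\chi(a^2+\lambda^2b^2)=\chi+\chi(\chi+y),\qquad y=(\lambda^2-1)b^2-2\sigma ab .$$
If $y\le0$, then $|y|\le2\sigma(1-\sigma)\le1/2$ and
$$y^2/4\le\sigma^2(1-\sigma)ab\le\tfrac4{27}\lambda ab.$$
If $y>0$, then $y\le1/2$ and $y\le\lambda^2b^2\le\lambda ab$. So $y^2/4\le\lambda ab/8\le\frac4{27}\lambda ab$.

Now (13) follows from $\chi(\chi+y)\ge-y^2/4$. Also (14) follows from $\chi(\chi+y)\ge\chi^2-|\chi|/2\ge\frac12(\chi^2-\frac14)$. □

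**Proof of Theorem 3.3.** By Lemma 2.1, the event $\{\|X\|\ge r,\ D>G(r)/8\}$ has probability at least $G(r)/2$. Hence, for $0\le\delta\le1$,
$$E[\|X\|^{2-\delta}D^{2\beta}]=(2-\delta)\int_0^\infty r^{1-\delta}E[D^{2\beta};\ \|X\|\ge r]\,dr\ge c\int_0^\infty r^{1-\delta}G(r)^{1+2\beta}dr.\tag{15}$$
With (12), this proves that (a) and (b) are equivalent. Theorem 3.2 gives (a)$\Rightarrow$(d), and (d)$\Rightarrow$(c) is clear.

Assume (c), and move the origin to $\theta=L(F)$. If $F$ is symmetric, this point is its center. By Theorem 3.1, $A<\infty$ and $\phi\in L^2(F)$. We show that $\mathcal I_\delta$ stays bounded as $\delta\downarrow0$. Since $G\le q$, Fatou's lemma then gives (a).

*Step 1: comparison of $k$ and $k_0$.* Write $q(x)=q(\|x\|)$, $w(x)=\|v(x)-S(x)\|$ and $D_0(x)=Ek_0(x,X)$. The proof of Lemma 2.2 shows that $E\min(1,\|X\|^2/\|x\|^2)\le Cq(x)$. By (6) and the Cauchy–Schwarz inequality, for every $N>0$,
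$$w(x)\le2\|u(x)-S(x)\|\le4N/\|x\|+C\sqrt{G(N)q(x)} .$$
Since $\|x\|^2q(x)\to\infty$, it follows that $w(x)^2=o(q(x))$ as $\|x\|\to\infty$. For large $\|x\|$ we have $u(x)\ne0$, and then
$$k(x,z)-k_0(x,z)=\langle S(x)-v(x),S(x-z)-S(x)\rangle+w(x)^2/2,$$
$$D_0(x)-D(x)=\|u(x)\|\,w(x)^2/2 .$$
Consequently, for large $\|x\|$,
$$\|\psi(x,\cdot)-k_0(x,\cdot)\|_{L^2(F)}\le Cq(x),\qquad D_0(x)=D(x)+o(q(x)).\tag{16}$$
Lemma 2.1 shows that $D(X)>0$ almost surely. By dyadic summation it also gives
$$E[D^{\beta-1};\ D\le t]\le Ct^\beta,\qquad t>0.\tag{17}$$

*Step 2: a test function.* We choose a small $\eta>0$ and then a large $R=R(\eta)\ge1$, both independent of $\delta\in(0,\varepsilon]$. Constants without subscripts do not depend on $\eta$, $R$ or $\delta$. Put
$$\Gamma=\{x:\|x\|\ge R,\ D(x)\ge\eta q(x)\},\qquad g(x)=xW'(D(x))I_\Gamma(x),$$
$$\omega(r)=r^{-\delta}q(r),\qquad\tau(x)=\omega_xg(x).$$
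The function $\omega$ satisfies the hypotheses of Lemma 4.4. For large $R$, (W3) gives $W'(D)\ge cD^{\beta-1}$ on $\Gamma$, so $g(x)=\|g(x)\|S(x)$. By (11) and (17),
$$E\|\tau(X)\|^2\le C_\eta\mathcal I_\delta,\qquad\int_{\mathcal A_l}\|\tau\|\,dF\le C2^{l(1-\delta)}q_l^{1+\beta}.\tag{18}$$

Decompose $\phi$ as
$$\phi(z)=zW(D(z))+\int g(x)k_0(x,z)\,dF(x)+\phi_1(z)+\phi_2(z),$$
where
$$\phi_1(z)=\int_{\{\|x\|\ge R\}\setminus\Gamma}xW'(D(x))k_0(x,z)\,dF(x),$$
$$\phi_2(z)=\int xW'(D(x))\{\psi(x,z)-k_0(x,z)I_{(\|x\|\ge R)}\}\,dF(x).$$
By Minkowski's inequality, (16) and (17),
$$\|\phi_2\|_{L^2(F)}\le CR+C\sum_{l\ge0}2^lq_l^{1+\beta}\le CR+C\sum_{l\ge0}2^{-lp/2}<\infty .$$

The ratio of consecutive terms of the sequence $2^jq_j^\beta$ lies between $2^{1-\beta(p+\varepsilon)}>1$ and $2$. So for $z\in\mathcal A_l$ and $\lambda>0$, (17) gives
$$\begin{aligned}
\int_{\{\|x\|\ge1,\ D\le\lambda q\}}\|x\|D(x)^{\beta-1}\min\Big(1,\frac{\|z\|^2}{\|x\|^2}\Big)dF(x)
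&\le C\lambda^\beta\sum_{j\ge0}2^jq_j^\beta\min(1,4^{l-j})\\
&\le C\lambda^\beta2^lq_l^\beta .
\end{aligned}\tag{19}$$
Take $\lambda=\eta$ and use (6), (18) and (11). This gives $|E\langle\phi_1(X),\tau(X)\rangle|\le C\eta^\beta\mathcal I_\delta$.

Now pair $\phi-\phi_2\in L^2(F)$ with $\tau$. The Cauchy–Schwarz inequality yields
$$V+\mathcal Q\le C_{\eta,R}\sqrt{\mathcal I_\delta}+C\eta^\beta\mathcal I_\delta,\tag{20}$$
where
$$V=E[\omega_X\|X\|^2W(D)W'(D);\ X\in\Gamma],$$
$$\mathcal Q=\iint\omega_z\langle g(x),g(z)\rangle k_0(x,z)\,dF(x)\,dF(z)=\tfrac12\iint\|g(x)\|\|g(z)\|\Lambda(x,z)\,dF(x)\,dF(z).$$
By (11) and (18), $V$ is finite. The integral $\mathcal Q$ converges absolutely, by (18) and by (19) with $\lambda$ equal to the constant in Lemma 2.2(i). The same bounds show that $\|g(x)\|\|g(z)\|\min(\omega_x,\omega_z)$ is integrable.

*Step 3: a lower bound for $V$.* Since $q\ge cD$, we have $V\ge cE[\|X\|^{2-\delta}D^{2\beta};\ X\in\Gamma]$. By (11), the complement of $\Gamma$ contributes at most $R^2+C\eta^{2\beta}\mathcal I_\delta$ to the left side of (15). Hence, by (15) and (10),
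$$V\ge(c-C\eta^{2\beta})\mathcal I_\delta-CR^2.\tag{21}$$

*Step 4: $\mathcal Q$ cannot cancel $V$.* We claim that $V+\mathcal Q\ge cV$ in each of the three cases. The kernel
$$\min(\omega_x,\omega_z)=\int_0^\infty I_{(t<\omega_x)}I_{(t<\omega_z)}\,dt$$
is positive semidefinite, and so is its product with $\chi$.

Suppose first that $\beta<27/2$, and fix $\gamma\in(\beta,27/2)$. By (W3), $rW'(r)/W(r)\to\beta$ as $r\downarrow0$. By (16), $D_0/D\to1$ as $\|x\|\to\infty$ within $\{D\ge\eta q\}$. So for large $R$ we have $W'(D)D_0\le\gamma W(D)$ on $\Gamma$. Also
$$\|g(x)\|\|g(z)\|\sqrt{\omega_x\omega_zk_0(x,z)k_0(z,x)}\le\tfrac12\{\omega_x\|g(x)\|^2k_0(x,z)+\omega_z\|g(z)\|^2k_0(z,x)\}.$$
Thus (13) gives
$$\mathcal Q\ge-\tfrac2{27}E[\omega_X\|g(X)\|^2D_0(X)]\ge-\tfrac{2\gamma}{27}V,$$
and $2\gamma/27<1$.

Suppose next that $d=\dim H\le4$, and put $B_x=S(x)S(x)^T-I_d/d$. Then
$$\chi^2-\tfrac14=\operatorname{tr}(B_xB_z)+\big(\tfrac1d-\tfrac14\big)$$
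is a positive semidefinite kernel. So (14) gives $\mathcal Q\ge0$.

Suppose finally that $F$ is symmetric. Then $g$ is odd, so
$$\mathcal Q=\tfrac12\iint\omega_z\|g(x)\|\|g(z)\|\,\chi\,\{k_0(x,z)-k_0(-x,z)\}\,dF(x)\,dF(z).$$
With $\rho=\|z\|/\|x\|$, the expression in braces is $f(1+\rho\chi)-f(1-\rho\chi)$, where
$$f(t)=t\big/\sqrt{t^2+\rho^2(1-\chi^2)}$$
and $0/0=0$. Since $f$ is nondecreasing, the integrand is nonnegative and $\mathcal Q\ge0$. The claim is proved.

Combine the claim with (20) and (21). Fix $\eta$ small enough to absorb the terms $\eta^\beta\mathcal I_\delta$ and $\eta^{2\beta}\mathcal I_\delta$, and then fix $R$. We obtain
$$c\,\mathcal I_\delta\le C_{\eta,R}\sqrt{\mathcal I_\delta}+CR^2,\qquad0<\delta\le\varepsilon .$$
Each $\mathcal I_\delta$ is finite, so $\sup_{0<\delta\le\varepsilon}\mathcal I_\delta<\infty$. □

## References

[1] A. Chakraborty and P. Chaudhuri, *The spatial distribution in infinite dimensional spaces and related quantiles and depths*, Ann. Stat. 42 (2014), pp. 1203–1231.

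[2] A. Cholaquidis, R. Fraiman, L. Moreno, and G. Perera, *Depth based trimmed means*, arXiv:2505.03523 (2025).

[3] X. Dang, R. Serfling, and W. Zhou, *Influence functions of some depth functions, and application to depth-weighted L-statistics*, J. Nonparametr. Stat. 21 (2009), pp. 49–66.

[4] H.E. Daniels, *The statistical theory of the strength of bundles of threads. I*, Proc. Roy. Soc. London A 183 (1945), pp. 405–435.

[5] L. Dümbgen, *Limit theorems for the simplicial depth*, Stat. Probabil. Lett. 14 (1992), pp. 119–128.

[6] Y. Gao, *Data depth based on spatial rank*, Stat. Probabil. Lett. 65 (2003), pp. 217–225.

[7] D. Gervini, *The influence function of the Stahel–Donoho estimator of multivariate location and scatter*, Stat. Probabil. Lett. 60 (2002), pp. 425–435.

[8] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Am. Stat. Assoc. 58 (1963), pp. 13–30.

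[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[10] R.Y. Liu, *On a notion of data depth based on random simplices*, Ann. Stat. 18 (1990), pp. 405–414.

[11] R. Maronna and V. Yohai, *The behavior of the Stahel–Donoho robust multivariate estimator*, J. Am. Stat. Assoc. 90 (1995), pp. 330–341.

[12] D.M. Mason and G.R. Shorack, *Necessary and sufficient conditions for asymptotic normality of L-statistics*, Ann. Probab. 20 (1992), pp. 1779–1804.

[13] J.-C. Massé, *Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean*, Bernoulli 10 (2004), pp. 397–419.

[14] R. Serfling, *Approximation Theorems of Mathematical Statistics*, Wiley, New York, 1980.

[15] S. Singha, M. Kratz, and S. Vadlamani, *Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth*, arXiv:2603.04347 (2026).

[16] T. Tao, *Global regularity of wave maps II. Small energy in two dimensions*, Comm. Math. Phys. 224 (2001), pp. 443–544.

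[17] Y. Vardi and C.-H. Zhang, *The multivariate $L_1$-median and associated data depth*, Proc. Nat. Acad. Sci. 97 (2000), pp. 1423–1426.

[18] Y. Zuo, H. Cui, and X. He, *On the Stahel–Donoho estimator and depth-weighted means of multivariate data*, Ann. Stat. 32 (2004), pp. 167–188.

[19] Y. Zuo, H. Cui, and D. Young, *Influence function and maximum bias of projection depth based estimators*, Ann. Stat. 32 (2004), pp. 189–218.
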